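# Exact Worst-Case Convergence Factor of the Hermitian and Skew-Hermitian Splitting Method for General Two-by-Two Block Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Hermitian/skew-Hermitian splitting (HSS) iteration for 2-by-2 block matrices with arbitrary Hermitian positive semidefinite diagonal blocks and off-diagonal blocks $E$ and $-E^*$ of rank at least two. Given bounds on the eigenvalues of the diagonal blocks and on the nonzero singular values of $E$, the largest possible spectral radius is found in closed form for every choice of the parameters. It is attained by a direct summand of order at most four, and order two does not always suffice. For saddle-point matrices with a definite leading block, $E$ of full column rank and a zero or small trailing block, the formula gives the minimax parameters of the two-parameter iteration explicitly. For real matrices without block structure, with prescribed spectrum of the symmetric part and bounds on the singular values of the skew-symmetric part, the worst case is attained by a real 2-by-2 summand.

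**Keywords:** HSS iteration, generalized saddle-point matrix, spectral radius, minimax parameter, Hermitian pencil.

**AMS(MOS) Subject Classifications:** 65F10, 15A42, 15A22.

## 1 Introduction

Consider the system of linear equations

$$Ax=f,\qquad A=H+S\in\mathbb C^{n\times n},\qquad H=H^*\succeq0,\quad S=-S^*. \tag{1.1}$$

The HSS iteration of Bai, Golub and Ng [4] solves it by alternating between $\alpha I+H$ and $\alpha I+S$. The standard bound on its convergence factor is $\max|\alpha-\lambda|/(\alpha+\lambda)$, taken over the eigenvalues $\lambda$ of $H$. This bound ignores $S$, and it equals one when $H$ is singular. It is therefore of little help in choosing $\alpha$ for the generalized saddle-point matrices

$$A=\begin{bmatrix}B&E\\-E^*&C\end{bmatrix},\qquad B=B^*\succeq0,\quad C=C^*\succeq0, \tag{1.2}$$

which form one of the main applications of the method.

Bai, Golub and Li [3] computed the spectral radius for real 2-by-2 matrices. They used it to study (1.2) when $B$ and $C$ are multiples of the identity, in which case a singular value decomposition of $E$ splits the problem into blocks of orders one and two. They also proposed, as a heuristic, to tune $\alpha$ for a general matrix on a 2-by-2 matrix built from extreme eigenvalues and singular values.

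The analyses in [1, 2, 5] obtain a similar decoupling by preconditioning with $B$ itself, and [6] obtains one by Fourier analysis. Without decoupling, convergence was proved by Benzi and Golub [7]. Eigenvalue inclusion regions were given by Simoncini and Benzi [11] and by Huang, Wu and Li [9]. We know of no earlier determination of the exact convergence factor that spectral bounds on $B$, $C$ and $E$ guarantee.

In this paper we determine that factor, with no commutativity assumption (Theorem 4.1). Real eigenvalues are controlled by two of the scalar-block matrices of [3]. Nonreal eigenvalues can exceed everything that occurs in order two, and their sharp bound involves one further quadratic equation. The resulting rate holds with a constant independent of the dimension (Theorem 4.7). Sections 3 and 4 together show what the reduced matrices of [3] do and do not control, and Section 5 derives optimal parameters.

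Throughout, *optimal* means minimizing the largest spectral radius over all matrices with the given spectral data. An individual matrix may converge faster.

## 2 The HSS Iteration

**The HSS Iteration Method.** Starting from $x^{(0)}$, solve for $j=0,1,2,\ldots$

$$\begin{cases}(D+H)x^{(j+\frac12)}=(D-S)x^{(j)}+f,\\ (D+S)x^{(j+1)}=(D-H)x^{(j+\frac12)}+f.\end{cases}$$

The method of [4] has $D=\alpha I$ with $\alpha>0$. For (1.2) we also allow $D=\alpha I\oplus\beta I$ with $\alpha,\beta>0$, following the two-parameter idea of [2]. In the one-parameter case we set $\beta=\alpha$.

The iteration matrix is $\mathcal M=(D+S)^{-1}(D-H)(D+H)^{-1}(D-S)$. Put $\hat H=D^{-1/2}HD^{-1/2}$, $\hat S=D^{-1/2}SD^{-1/2}$ and $V=D^{-1/2}(D+S)$. Then

$$V\mathcal MV^{-1}=PU,\qquad P=(I-\hat H)(I+\hat H)^{-1},\qquad U=(I-\hat S)(I+\hat S)^{-1}, \tag{2.1}$$

where $P$ is Hermitian and $U$ is unitary. For $q\ge0$ define

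$$\theta(q)=2\arctan\frac q{\sqrt{\alpha\beta}},\qquad\text{so that}\qquad\cos\theta(q)=\frac{\alpha\beta-q^2}{\alpha\beta+q^2}.$$

Given an interval $[q_-,q_+]$, we write

$$\gamma=\max\{|\cos\theta(q_-)|,\ |\cos\theta(q_+)|\}.$$

For $A=\begin{bmatrix}\lambda&q\\-q&\lambda'\end{bmatrix}$, the matrix $U$ is the rotation through $\theta(q)$. Also $P=\mathrm{diag}(p,p')$, with $p=(\alpha-\lambda)/(\alpha+\lambda)$ and $p'=(\beta-\lambda')/(\beta+\lambda')$. Hence, as in [3, Theorem 3.1], the eigenvalues of $\mathcal M$ are the roots of

$$\zeta^2-c(p+p')\zeta+pp'=0,\qquad c=\cos\theta(q). \tag{2.2}$$

Let $\varrho_c(p,p')$ be the largest modulus of these roots. It is a nondecreasing function of $|c|\le1$, and

$$\sqrt{|pp'|}\le\varrho_c(p,p')\le\max\{|p|,|p'|\}. \tag{2.3}$$

For $t>0$, the Schur–Cohn criterion for a real quadratic reads

$$\varrho_c(p,p')\le t\iff pp'\le t^2\ \text{ and }\ |c|\,|p+p'|\,t\le t^2+pp'. \tag{2.4}$$

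We also need an elementary interpolation fact. Conditions of this kind are a familiar tool for proving that a bound is attained; see, for example, [10].

**Lemma 2.1.** *Let $a\le b$, and let $x,x'$ be complex vectors of the same dimension. There is a Hermitian matrix $P$ with spectrum in $[a,b]$ and $Px=x'$ if and only if*

$$x^*x'\in\mathbb R\qquad\text{and}\qquad\|x'\|^2-(a+b)\,x^*x'+ab\,\|x\|^2\le0.$$

*Proof.* Necessity follows from $(P-aI)(P-bI)\preceq0$. Conversely, put $x''=x'-\frac{a+b}2x$. Then $\|x''\|\le\frac{b-a}2\|x\|$ and $x^*x''$ is real. If $x''=0$, take $P=\frac{a+b}2I$. Otherwise there is a matrix $Q$, either a Householder reflection or the identity, that maps $x/\|x\|$ to $x''/\|x''\|$. Take $P=\frac{a+b}2I+\frac{\|x''\|}{\|x\|}Q$. $\square$

## 3 Real n-By-n Matrices

We begin with a class for which real 2-by-2 matrices give the exact worst case.

**Theorem 3.1.** *Let $A=H+S\in\mathbb R^{n\times n}$ with $n\ge2$, and let $D=\alpha I$. Suppose that $H$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_n\ge0$, and that all singular values of $S$ lie in $[q_-,q_+]$, where $q_-\ge0$. Put $p_j=(\alpha-\lambda_j)/(\alpha+\lambda_j)$. Then*

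$$\rho(\mathcal M)\le\max\left\{\varrho_\gamma(p_1,p_n),\ \sqrt{|p_1p_2|},\ \sqrt{|p_{n-1}p_n|}\right\}.$$

*For every $\alpha>0$, equality holds for some real matrix satisfying the same assumptions.*

*Proof.* Let $\zeta$ be a real eigenvalue of $PU$, with real unit eigenvector $w$. The eigenvalues of $(U+U^T)/2$ are the numbers $\cos\theta(q)$, where $q$ runs over the singular values of $S$. Thus $c=w^TUw$ satisfies $|c|\le\gamma$. Lemma 2.1, with $x=Uw$ and $x'=\zeta w$, gives

$$\zeta^2-c(p_1+p_n)\zeta+p_1p_n\le0.$$

So $\zeta$ lies between two real roots of this quadratic, and $|\zeta|\le\varrho_\gamma(p_1,p_n)$.

If $\zeta$ is not real, then $\bar\zeta$ is a second eigenvalue. By Weyl's product inequality, $|\zeta|^2$ is at most the product of the two largest singular values of $PU$. These are the two largest of the $|p_j|$. Since $p_1\le\cdots\le p_n$, their product is $|p_1p_2|$, $|p_{n-1}p_n|$ or $|p_1p_n|$. The bound now follows from (2.3).

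To attain it, place the maximizing pair of eigenvalues in a 2-by-2 block whose coupling $q\in\{q_-,q_+\}$ has $|\cos\theta(q)|=\gamma$. Arrange the other eigenvalues in arbitrary admissible 2-by-2 blocks. If $n$ is odd, then $q_-=0$, so one block of order one is allowed. $\square$

**Remark 3.2.** The first term is the convergence factor of the reduced matrix in [3, Section 5], with $q$ equal to the less favorable of $q_-$ and $q_+$. With this choice, the reduced matrix bounds every real eigenvalue of the full iteration.

## 4 General Two-By-Two Block Matrices

Fix integers $r,s\ge k\ge1$ and numbers $0\le\lambda_j^-\le\lambda_j^+$ $(j=1,2)$ and $0<q_-\le q_+$. Let $\mathcal A$ be the set of matrices (1.2) such that

- $B\in\mathbb C^{r\times r}$ has its spectrum in $[\lambda_1^-,\lambda_1^+]$;
- $C\in\mathbb C^{s\times s}$ has its spectrum in $[\lambda_2^-,\lambda_2^+]$;
- $E$ has rank $k$, and its nonzero singular values lie in $[q_-,q_+]$.

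In (2.1) we then have $P=P_1\oplus P_2$. The block $P_j$ ranges over all Hermitian matrices with spectrum in $[a_j,b_j]$, where

$$a_1=\frac{\alpha-\lambda_1^+}{\alpha+\lambda_1^+},\quad b_1=\frac{\alpha-\lambda_1^-}{\alpha+\lambda_1^-},\quad a_2=\frac{\beta-\lambda_2^+}{\beta+\lambda_2^+},\quad b_2=\frac{\beta-\lambda_2^-}{\beta+\lambda_2^-}.$$

Put $\delta=\frac12(\theta(q_+)-\theta(q_-))\in[0,\pi/2)$, so that

$$\sin^2\delta=\frac{\alpha\beta\,(q_+-q_-)^2}{(\alpha\beta+q_+^2)(\alpha\beta+q_-^2)}.$$

For $0\le m\le1$ define the monic quadratic

$$\Psi_m(z)=(1-m)(z-a_1a_2)(z-b_1b_2)+m\,(z+a_1b_1)(z+a_2b_2),$$

and write $\Psi=\Psi_{\sin^2\delta}$. We introduce three numbers, each indexed by the order of the matrices that give rise to it.

- $\rho_1$ is the largest of $0$, of $|a_1|,|b_1|$ if $r>k$, and of $|a_2|,|b_2|$ if $s>k$.
- $\rho_2=\max\left\{\varrho_\gamma(a_1,b_2),\ \varrho_\gamma(b_1,a_2),\ \sqrt{|a_1a_2|},\ \sqrt{|b_1b_2|}\right\}$.
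- $\rho_4$ is the square root of the largest positive root of $\Psi$, or $0$ if there is no such root.

**Theorem 4.1.** *For all $\alpha,\beta>0$ and all $A\in\mathcal A$,*

$$\rho(\mathcal M)\le\rho_*(\alpha,\beta):=\max\{\rho_1,\rho_2,\rho_4\}.$$

*If $k\ge2$, then for each $\alpha,\beta$ equality holds for some $A\in\mathcal A$, and it is attained on a direct summand of $A$ of order at most four.*

To prepare for the proof, put $T=E/\sqrt{\alpha\beta}$. Write an eigenvector of $PU$ as $(I+\hat S)w$, where $w$ has blocks $u$ and $v$. The eigenvalue equation becomes

$$P_1(u-Tv)=\zeta(u+Tv),\qquad P_2(v+T^*u)=\zeta(v-T^*u). \tag{4.1}$$

Multiplication by $(I-\hat S)^*(I\oplus-I)$ turns this into the Hermitian pencil $Fw=\zeta Ww$, where

$$F=(I-\hat S)^*(P_1\oplus-P_2)(I-\hat S),\qquad W=(I+TT^*)\oplus-(I+T^*T).$$

We use two standard tools for such pencils [8]. Inertia controls the real eigenvalues, and the eigenvectors of nonreal eigenvalues satisfy $w^*Ww=0$.

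**Lemma 4.2.** *Suppose that $P_j$ is Hermitian with spectrum in $[a_j,b_j]$, and that every nonzero singular value of $T$ has the form $\tan(\theta/2)$ with $|\cos\theta|\le\gamma$. Then every real eigenvalue of $PU$ has modulus at most $\max\{\rho_1,\rho_2\}$. If $T$ is square and nonsingular, the bound is $\rho_2$.*

*Proof.* Let $F_-$ and $F_+$ be the matrices $F$ obtained from $P=a_1I\oplus b_2I$ and $P=b_1I\oplus a_2I$, respectively. Then $F_-\preceq F\preceq F_+$.

For these two choices of $P$, the singular value decomposition of $T$ splits $PU$ into blocks with characteristic equation (2.2) and blocks of order one. Hence $F_\pm-\zeta W$ is nonsingular whenever $|\zeta|>\max\{\rho_1,\rho_2\}$. For real $\zeta$ in this range, moving $\zeta$ to infinity shows that both matrices have the inertia of $-\zeta W$.

By monotonicity of eigenvalues, $F-\zeta W$ has at least as many positive eigenvalues as $F_--\zeta W$, and at least as many negative eigenvalues as $F_+-\zeta W$. These two counts add up to $r+s$. So $F-\zeta W$ is nonsingular. $\square$

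The angle $\delta$ enters through a comparison of two areas. For $u\in\mathbb C^r$ and $v\in\mathbb C^s$, define $\Delta_1,\Delta_2\ge0$ by

$$\Delta_1^2=\|u\|^2\|Tv\|^2-|u^*Tv|^2,\qquad\Delta_2^2=\|v\|^2\|T^*u\|^2-|u^*Tv|^2.$$

**Lemma 4.3.** *Let $A\in\mathcal A$ with $r=k$, and suppose that*

$$\|u\|^2+\|T^*u\|^2=\|v\|^2+\|Tv\|^2=1. \tag{4.2}$$

*Then $\Delta_1-\Delta_2\le\sin\delta$.*

*Proof.* We may assume that $T=[\,\mathrm{diag}(t_1,\ldots,t_k)\ \ 0\,]$, where $t_i=\tan(\theta_i/2)$ and $\theta(q_-)\le\theta_i\le\theta(q_+)$. Lagrange's identity gives

$$\Delta_1^2=\sum_{i<j\le k}|t_ju_iv_j-t_iu_jv_i|^2,\qquad\Delta_2^2\ge\sum_{i<j\le k}|t_iu_iv_j-t_ju_jv_i|^2.$$

By the triangle inequality, $\Delta_1-\Delta_2\le\sqrt\Sigma$, where

$$\Sigma=\sum_{i<j\le k}(t_j-t_i)^2\,|u_iv_j+u_jv_i|^2.$$

Put $n_i=(1+t_i^2)(|u_i|^2+|v_i|^2)$ for $i\le k$. By (4.2), $\sum n_i\le2$. The Cauchy–Schwarz inequality, applied to each term, yields

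$$\Sigma\le\sum_{i<j}n_in_j\sin^2\frac{\theta_j-\theta_i}2=\frac14\left[\Big(\sum n_i\Big)^2-\Big|\sum n_ie^{\imath\theta_i}\Big|^2\right].$$

All the $\theta_i$ lie within $\delta$ of one angle, so $|\sum n_ie^{\imath\theta_i}|\ge\cos\delta\sum n_i$. Therefore $\Sigma\le\sin^2\delta$. $\square$

Next we record the algebra that produces $\Psi$. Write $\sigma_j=a_j+b_j$, $\pi_j=a_jb_j$ and $d_j=b_j-a_j$. For $z>0$ define

$$\begin{aligned}\ell_1&=\big(z+\pi_1,\ \ z+\pi_1,\ \ z-\pi_1,\ \ -\sigma_1\sqrt z\,\big),\\ \ell_2&=\big(z+\pi_2,\ \ -(z+\pi_2),\ \ -(z-\pi_2),\ \ -\sigma_2\sqrt z\,\big),\\ h&=(h_0,h_1,h_2,h_3)=d_2\ell_1+d_1\ell_2.\end{aligned}$$

Equip $\mathbb R^4$ with the bilinear form

$$\langle x,y\rangle_m=x_0y_0-m\,x_1y_1-(1-m)(x_2y_2+x_3y_3).$$

**Lemma 4.4.** *For any real numbers $a_j\le b_j$ the following hold.*

(i) $\langle\ell_j,h\rangle_m=2d_j\Psi_m(z)$ *for* $j=1,2$, *and* $\langle h,h\rangle_m=4d_1d_2\Psi_m(z)$.

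(ii) *Suppose that*

$$z>\max\{|a_1a_2|,\ |a_1b_2|,\ |b_1a_2|,\ |b_1b_2|\} \tag{4.3}$$

*and $z+\pi_1<0$. Then $z+\pi_2>0$, $h_0>0$ and $h_1<0$.*

*Proof.* (i) We have $\sigma_j^2-4\pi_j=d_j^2$ and $\sigma_1\sigma_2+d_1d_2=2(a_1a_2+b_1b_2)$. Expansion then gives

$$\langle\ell_j,\ell_j\rangle_m=-(1-m)zd_j^2,\qquad\langle\ell_1,\ell_2\rangle_m=2\Psi_m(z)+(1-m)zd_1d_2.$$

The identities follow by linearity.

(ii) Here $a_1<0<b_1$ and $z<|a_1|b_1$. By (4.3), $z^2>|\pi_1\pi_2|\ge z|\pi_2|$. So $z+\pi_2>0$, and

$$h_1=d_2(z+\pi_1)-d_1(z+\pi_2)<0.$$

Comparing (4.3) with $z<|a_1|b_1$ also shows that $|a_2|,|b_2|<\min\{|a_1|,b_1\}$. Consequently

$$h_0=(b_1-a_2)(z+a_1b_2)+(b_2-a_1)(z+b_1a_2)>0.\qquad\square$$

The last lemma is proved in Section 6.

**Lemma 4.5.** *If $\rho_4>\rho_2$, there is a matrix (1.2) with $r=s=k=2$ that satisfies the given spectral bounds and whose iteration matrix has an eigenvalue of modulus $\rho_4$.*

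*Proof of Theorem 4.1.* Real eigenvalues are covered by Lemma 4.2. Suppose that $\zeta$ is a nonreal eigenvalue with $z=|\zeta|^2>\rho_*^2$. Then (4.3) holds by (2.3), and $\Psi(z)>0$. Moreover, $z+\pi_1>0$ if $r>k$, and $z+\pi_2>0$ if $s>k$.

These strict inequalities persist when the intervals $[a_j,b_j]$ are slightly enlarged, and the enlarged intervals still contain the spectra of the $P_j$. We may therefore assume that $d_j>0$ and $z+\pi_j\ne0$ for $j=1,2$. Note that (4.3) gives $\Psi_0(z)>0$.

Let $u,v$ solve (4.1). Since $w^*Fw=\zeta\,w^*Ww$ and $\zeta$ is not real, $w^*Ww=0$. So we can scale the eigenvector to satisfy (4.2). Define real numbers $\mu,\xi,\nu,\eta$ by

$$\mu=\|u\|^2-\|v\|^2,\qquad\xi=\|u\|^2+\|v\|^2-1,\qquad\nu+\imath\eta=2u^*Tv. \tag{4.4}$$

Put $x=u-Tv$, $x'=\zeta(u+Tv)$, $y=v+T^*u$ and $y'=\zeta(v-T^*u)$. From (4.2) and (4.4) alone,

$$\begin{gathered}\|x\|^2=1+\mu-\nu,\qquad\|x'\|^2=z(1+\mu+\nu),\\ \|y\|^2=1-\mu+\nu,\qquad\|y'\|^2=z(1-\mu-\nu),\\ x^*x'=y^*y'=\zeta(\xi+\imath\eta).\end{gathered} \tag{4.5}$$

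We have $P_1x=x'$ and $P_2y=y'$. By Lemma 2.1, $\zeta(\xi+\imath\eta)=\sqrt z\,\tau$ for a real $\tau$ with $\tau^2=\xi^2+\eta^2$. The inequalities of that lemma take the form

$$\ell_j\cdot(1,\mu,\nu,\tau)\le0,\qquad j=1,2, \tag{4.6}$$

where the dot is the ordinary scalar product.

The areas can be expressed in the same variables:

$$4\Delta_1^2=(1+\mu)^2-\nu^2-\tau^2,\qquad4\Delta_2^2=(1-\mu)^2-\nu^2-\tau^2.$$

Put $e=\Delta_1-\Delta_2$ and $g=\Delta_1+\Delta_2$. Since $|\mu|\le1$, we obtain

$$|e|\le g\le1,\qquad\mu=eg,\qquad\nu^2+\tau^2=(1-e^2)(1-g^2).$$

Now combine the inequalities (4.6) with weights $d_2$ and $d_1$, and apply the Cauchy–Schwarz inequality twice:

$$\begin{aligned}h_0&\le-h_1eg+\sqrt{h_2^2+h_3^2}\,\sqrt{(1-e^2)(1-g^2)}\\&\le\sqrt{e^2h_1^2+(1-e^2)(h_2^2+h_3^2)}.\end{aligned} \tag{4.7}$$

By Lemma 4.4(i), it follows that

$$h_0>0\quad\Longrightarrow\quad\Psi_{e^2}(z)\le0. \tag{4.8}$$

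We distinguish three cases.

**Case 1.** Both $z+\pi_1$ and $z+\pi_2$ are positive. Then $h_0>0$, and $\Psi_m(z)>0$ for all $m\in[0,1]$. This contradicts (4.8).

**Case 2.** $z+\pi_1<0$. Then $r=k$, and $h_0>0>h_1$ by Lemma 4.4(ii). If $e\le0$, the first inequality in (4.7) gives $h_0^2\le h_2^2+h_3^2$. This means $\Psi_0(z)\le0$, which is false. Hence $0<e\le\sin\delta$ by Lemma 4.3. But $\Psi_m(z)$ is affine in $m$, and it is positive at $m=0$ and at $m=\sin^2\delta$. This again contradicts (4.8).

**Case 3.** $z+\pi_2<0$. Interchanging the two blocks, which replaces $E$ by $-E^*$, reduces this to Case 2.

The upper bound is proved. For attainment, observe the following.

- If $\rho_1>0$, it is attained by an uncoupled block of order one.
- By (2.2) and (2.3), some 2-by-2 block built from endpoints of the three given intervals has convergence factor at least $\rho_2$.
- If $\rho_4>\rho_2$, Lemma 4.5 supplies a block of order four with an eigenvalue of modulus $\rho_4$.

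When $k\ge2$, each of these blocks can be completed to a member of $\mathcal A$ by adding admissible blocks of orders one and two and permuting the coordinates. $\square$

**Remark 4.6.** The inequality $\rho_4>\rho_2$ requires $q_-<q_+$ and $\rho_2^2<-a_jb_j$ for some $j$. Thus $\rho_4$ may be omitted if neither parameter lies inside the spectral interval of its block. It may also be omitted if $\lambda_2^+=0$, for then $a_2=b_2=1$ and $\rho_2^2\ge|b_1|\ge|a_1b_1|$.

To see that $\rho_4$ is needed in general, take $\alpha=\beta=6$ and

$$A=\begin{bmatrix}10&9&3&0\\9&10&0&12\\-3&0&4&0\\0&-12&0&4\end{bmatrix}.$$

Here $[a_1,b_1]=[-13/25,\ 5/7]$, $a_2=b_2=1/5$ and $\gamma=\sin\delta=3/5$. The characteristic polynomial of $\mathcal M$ is $\Psi(-\zeta^2)$, and $\rho(\mathcal M)=\rho_4\approx0.462$. No 2-by-2 matrix with the same spectral bounds has a factor above $\rho_2\approx0.432$.

For large nonnormal matrices, the spectral radius may describe the iteration only after a transient that grows with the dimension. The bound $\rho_*$ does not have this defect.

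**Theorem 4.7.** *For every $t>\rho_*$ there is a constant $K$ such that $\|\mathcal M^j\|_2\le Kt^j$ for all $j\ge0$ and all $A\in\mathcal A$. The constant depends on $t$, $\alpha$, $\beta$, the spectral bounds, and which of $r>k$ and $s>k$ hold. It does not otherwise depend on the dimensions.*

*Proof.* The condition number of $V$ in (2.1) is bounded in terms of $\alpha$, $\beta$ and $q_+$. By Cauchy's formula, it suffices to bound $\|(\zeta I-PU)^{-1}\|_2$ on $|\zeta|=t$, uniformly over all dimensions.

Suppose there is no such bound. Then there are admissible pairs $P^{(i)},U^{(i)}$, unit vectors $(x_i',y_i')$ and numbers $\zeta_i\to\zeta$ with $|\zeta|=t$, such that

$$P^{(i)}(x_i,y_i)-\zeta_i(x_i',y_i')\to0,\qquad\text{where }(x_i,y_i)=U^{(i)}(x_i',y_i').$$

Let $\Gamma_i$ be the pair formed by the Gram matrix of $x_i,x_i'$ and the Gram matrix of $y_i,y_i'$.

The singular value decomposition splits $U^{(i)}$ into rotations through angles in $[\theta(q_-),\theta(q_+)]$ and permitted blocks of order one. So $\Gamma_i$ is a convex combination of Gram pairs that come from a unit vector and a single such block. Those pairs form a compact subset of a fixed finite-dimensional space, and its convex hull is compact.

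A subsequence of the $\Gamma_i$ therefore converges to a finite convex combination. This limit is the Gram pair of a unit vector $(x',y')$ and its image $(x,y)=U(x',y')$, for a finite direct sum $U$ of such blocks. By adding a block on which the vector vanishes, we may assume that $U$ contains a rotation.

The conditions of Lemma 2.1 pass to the limit for $(x,\zeta x')$ and for $(y,\zeta y')$. Hence $\zeta$ is an eigenvalue of $PU$ for some admissible $P$. This contradicts Theorem 4.1. $\square$

## 5 Optimal Parameters and Examples

In this section $k\ge2$, so that $\rho_*(\alpha,\beta)$ is the exact worst-case factor. Its minimization is an algebraic problem whose size does not depend on $n$.

**Corollary 5.1.** *For $t>0$, we have $\rho_*\le t$ if and only if*

$$\rho_1\le t,\qquad|a_1a_2|\le t^2,\qquad|b_1b_2|\le t^2,\qquad\Psi(t^2)\ge0,$$

*and the inequalities in (2.4) hold with $c=\gamma$ for $(p,p')=(a_1,b_2)$ and $(p,p')=(b_1,a_2)$.*

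*Proof.* Only the sufficiency of $\Psi(t^2)\ge0$ needs an argument. If $\Psi$ also had a root greater than $t^2$, then both roots would be at least $t^2$. Their product $a_1a_2b_1b_2$ would exceed $t^4$, which is impossible. $\square$

We now specialize to saddle-point matrices, by assuming

$$\lambda_1^->0,\qquad\lambda_2^-=0,\qquad s=k. \tag{5.1}$$

**Lemma 5.2.** *Assume (5.1) and let $0<t<1$. If $\rho_*\le t$, then*

$$\lambda_1^+\,\frac{1-t^2}{1-2\gamma t+t^2}\le\alpha\le\lambda_1^-\,\frac{1+t^2}{1-t^2}. \tag{5.2}$$

*The converse holds provided that $\lambda_2^+\le\beta(1+t^2)/(1-t^2)$.*

*Proof.* Here $b_2=1$. The two inequalities in (5.2) are equivalent to

$$\gamma(1+a_1)t\le t^2+a_1\qquad\text{and}\qquad b_1\le t^2.$$

Both are necessary by Corollary 5.1.

Conversely, they imply $-t^2\le a_1\le b_1\le t^2$. So $\rho_1\le t$, and the four products in (4.3) have modulus at most $t^2$. The first inequality remains true when $a_1$ is increased to $b_1$. Hence $\varrho_\gamma(a_1,1)\le t$ and $\varrho_\gamma(b_1,1)\le t$ by (2.4).

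The proviso says that $a_2\ge-t^2$. By (2.4), the set of $p$ with $\varrho_\gamma(b_1,p)\le t$ is an interval. It contains $1$, and it contains $-t^2$ by (2.3). So it contains $a_2$, and $\rho_2\le t$.

Finally, all four linear factors in the definition of $\Psi$ are positive for $z>t^2$. Thus $\rho_4\le t$. $\square$

**Theorem 5.3.** *Assume (5.1) and $\lambda_2^+\le q_-q_+/\lambda_1^-$. Put*

$$\kappa=\frac{\lambda_1^+}{\lambda_1^-},\qquad\gamma_0=\frac{q_+-q_-}{q_++q_-},\qquad y_*=\frac{\gamma_0+\sqrt{\gamma_0^2+4\kappa(\kappa-1)}}{2\kappa}.$$

*Then*

$$\min_{\alpha,\beta>0}\ \max_{A\in\mathcal A}\ \rho(\mathcal M)=t_*:=\frac{y_*}{1+\sqrt{1-y_*^2}},$$

*and the minimum is attained at*

$$\alpha^*=\frac{\lambda_1^-}{\sqrt{1-y_*^2}},\qquad\beta^*=\frac{q_-q_+}{\alpha^*}.$$

*Proof.* We have $0\le y_*<1$ and $y_*=2t_*/(1+t_*^2)$. Since $\cos\theta(q)$ increases with $\alpha\beta$, we also have $\gamma\ge\gamma_0$, with equality when $\alpha\beta=q_-q_+$.

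Suppose that $\rho_*\le t$ with $0<t<1$, and put $y=2t/(1+t^2)$. Comparing the two ends of (5.2) gives

$$\kappa(1-y^2)\le1-\gamma y\le1-\gamma_0y.$$

Thus $y\ge y_*$, that is, $t\ge t_*$.

If $t_*>0$, take $t=t_*$ and $(\alpha,\beta)=(\alpha^*,\beta^*)$. Both inequalities in (5.2) become equalities. Moreover $\beta^*(1+t_*^2)/(1-t_*^2)=q_-q_+/\lambda_1^-$, so the proviso of Lemma 5.2 holds. Hence $\rho_*\le t_*$.

If $t_*=0$, these parameters give $a_1=b_1=\gamma=\delta=0$, and $\rho_*=0$ directly. $\square$

For $\kappa=1$ the theorem gives $t_*=(\sqrt{q_+}-\sqrt{q_-})/(\sqrt{q_+}+\sqrt{q_-})$. This is the optimal factor found by Bai and Golub [2] for $C=0$ and exact preconditioning of $B$. The formula for $\kappa>1$ therefore measures exactly what is lost, in the worst case, without that preconditioning.

For the one-parameter iteration we obtain the following equations.

**Theorem 5.4.** *Assume (5.1), $\lambda_2^+=0$ and $\beta=\alpha$. Then*

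$$\rho_*=\max\left\{\sqrt{|b_1|},\ \varrho_\gamma(a_1,1)\right\}.$$

*For $N>1$, we have $\rho_*\le(N-1)/(N+1)$ if and only if*

$$2\alpha\le\lambda_1^-(N+N^{-1}), \tag{5.3}$$

$$\lambda_1^+(\alpha^2+q_-^2)\le\alpha\,(Nq_-^2+N^{-1}\alpha^2), \tag{5.4}$$

$$\lambda_1^+(\alpha^2+q_+^2)\le\alpha\,(N\alpha^2+N^{-1}q_+^2). \tag{5.5}$$

*An optimal $\alpha$ exists. If the optimal factor is positive and is written as $(N-1)/(N+1)$, then at every optimal $\alpha$ either two of (5.3)–(5.5) are equalities, or (5.4) is an equality and*

$$\alpha^4+(3-N^2)q_-^2\alpha^2+N^2q_-^4=0. \tag{5.6}$$

*Proof.* The displayed maximum is less than one and is at most $\rho_*$. Whenever it is at most $t\in(0,1)$, (5.2) holds, and so $\rho_*\le t$. This proves the formula.

Conditions (5.3)–(5.5) are (5.2), rewritten using $t=(N-1)/(N+1)$ and $\gamma=\max\{\cos\theta(q_-),-\cos\theta(q_+)\}$. The function $\rho_*$ is continuous, is less than one, and tends to one as $\alpha\to0$ or $\alpha\to\infty$. So it has a minimizer.

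At a minimizer the three inequalities cannot all be strict, for then $N$ could be decreased. Suppose that exactly one is an equality. For the same reason, no small change of $\alpha$ can make it strict. This excludes (5.3). It also excludes (5.5), because $\alpha(N\alpha^2+N^{-1}q_+^2)/(\alpha^2+q_+^2)$ is strictly increasing in $\alpha$. For (5.4), it forces the derivative of $\alpha(Nq_-^2+N^{-1}\alpha^2)/(\alpha^2+q_-^2)$ to vanish, which is (5.6). $\square$

As an example, let $C=0$, and let the eigenvalues of $B$ and the singular values of $E$ lie in $[1,10]$. The bound of [4] equals one. For $\alpha=\beta=\sqrt{10}$, the exact worst-case factor is approximately $0.944$. Theorem 5.3 gives

$$\alpha^*\approx7.26,\qquad\beta^*\approx1.38,\qquad t_*\approx0.871.$$

These values remain optimal when $C$ is allowed to range over $0\preceq C\preceq10I$.

**Remark 5.5.** We have used the eigenvalue formula of [3], but not its list of candidate parameters, which is incomplete. Take the 2-by-2 matrix with diagonal entries $9,1$ and $q=3$. The equations of [3, Theorem 3.2] have only the positive roots $\alpha\approx1.179$ and $\alpha\approx7.633$. Both give $\rho(\mathcal M)\approx0.607$, whereas $\alpha=3$ gives $1/2$. The reason is that $(\operatorname{trace}\mathcal M/2)^2=|\det\mathcal M|$ does not force the eigenvalues to have equal moduli when the determinant is negative.

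## 6 Proof of Lemma 4.5

Put $z=\rho_4^2$ and $m=\sin^2\delta$. Since $z>\rho_2^2$, condition (4.3) holds and $\Psi_0(z)>0$. As $\Psi_m(z)=0$, it follows that $m>0$ and $(z+\pi_1)(z+\pi_2)<0$. After interchanging the blocks if necessary, $z+\pi_1<0$. Then $h_0>0$ by Lemma 4.4(ii).

Define

$$\mu=-\frac{m\,h_1}{h_0},\qquad\nu=-\frac{(1-m)h_2}{h_0},\qquad\tau=-\frac{(1-m)h_3}{h_0}.$$

By Lemma 4.4(i),

$$\ell_j\cdot(1,\mu,\nu,\tau)=\frac{\langle\ell_j,h\rangle_m}{h_0}=0\quad(j=1,2),\qquad\frac{\mu^2}{\sin^2\delta}+\frac{\nu^2+\tau^2}{\cos^2\delta}=1. \tag{6.1}$$

We shall realize these numbers by an eigenvector. Let $\theta_0=\frac12(\theta(q_-)+\theta(q_+))$. Consider any angle $\phi$ between $\theta_0$ and $\pi/2$, endpoints included, such that

$$\xi:=\cos\phi\cos\delta\quad\text{satisfies}\quad|\xi|\le|\tau|. \tag{6.2}$$

Put $\eta=\sqrt{\tau^2-\xi^2}$ and $\varepsilon=\mu/(\sin\phi\sin\delta)$. The last equation in (6.1) becomes

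$$\nu^2+\eta^2=(1-\varepsilon^2)\sin^2\phi\cos^2\delta.$$

Hence $|\varepsilon|\le1$, and there is a number $\omega$ of modulus one with

$$\nu+\imath\eta=\omega\sqrt{1-\varepsilon^2}\,\sin\phi\cos\delta.$$

Let $\theta_1=\phi-\delta$ and $\theta_2=\phi+\delta$, both of which lie in $(0,\pi)$. Take $T=\mathrm{diag}(\tan\frac{\theta_1}2,\tan\frac{\theta_2}2)$ and

$$u=\begin{bmatrix}\sqrt{\frac{1+\varepsilon}2}\,\cos\frac{\theta_1}2\\[4pt]\sqrt{\frac{1-\varepsilon}2}\,\cos\frac{\theta_2}2\end{bmatrix},\qquad v=\omega\begin{bmatrix}\sqrt{\frac{1-\varepsilon}2}\,\cos\frac{\theta_1}2\\[4pt]\sqrt{\frac{1+\varepsilon}2}\,\cos\frac{\theta_2}2\end{bmatrix}.$$

These vectors satisfy (4.2). They also satisfy (4.4), because

$$\begin{aligned}\|u\|^2-\|v\|^2&=\tfrac\varepsilon2(\cos\theta_1-\cos\theta_2)=\mu,\\ \|u\|^2+\|v\|^2-1&=\tfrac12(\cos\theta_1+\cos\theta_2)=\xi,\\ 2u^*Tv&=\tfrac\omega2\sqrt{1-\varepsilon^2}\,(\sin\theta_1+\sin\theta_2)=\nu+\imath\eta.\end{aligned}$$

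Choose $\zeta$ with $|\zeta|=\sqrt z$ and $\zeta(\xi+\imath\eta)=\sqrt z\,\tau$. When $\eta=0$, we can and do choose $\zeta$ real.

By (4.5) and (6.1), the pairs $(x,x')$ and $(y,y')$ satisfy the conditions of Lemma 2.1. So there are Hermitian matrices $P_j$ of order two, with spectra in $[a_j,b_j]$, for which (4.1) holds. Thus $\zeta$ is an eigenvalue of $PU$.

It remains to show that $\phi=\theta_0$ satisfies (6.2). Suppose it does not. By continuity, some $\phi$ between $\theta_0$ and $\pi/2$ gives $|\xi|=|\tau|$. For this $\phi$ we have $\eta=0$, and the construction produces a *real* eigenvalue of modulus $\rho_4$. On the other hand,

$$|\theta_i-\pi/2|\le|\phi-\pi/2|+\delta\le|\theta_0-\pi/2|+\delta,$$

so $|\cos\theta_i|\le\gamma$ for $i=1,2$. Lemma 4.2 then gives $\rho_4\le\rho_2$, contrary to the hypothesis.

We may therefore take $\phi=\theta_0$. Then $E=\sqrt{\alpha\beta}\,T=\mathrm{diag}(q_-,q_+)$, and the blocks

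$$B=\alpha(I-P_1)(I+P_1)^{-1},\qquad C=\beta(I-P_2)(I+P_2)^{-1}$$

have their spectra in the required intervals. $\square$
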